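\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\veps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{\textbf{A Short Proof of the Hardness of Approximation\\ of Euclidean $k$-Median}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean $k$-median problem, one places $k$ centers anywhere in $\R^d$ so as to minimize the total distance from the input points to their nearest centers. Bhattacharya, Goyal, and Jaiswal proved under the Unique Games Conjecture that this problem is hard to approximate within some constant factor greater than one. Independently, Cohen-Addad, Karthik, and Lee proved $\mathsf{NP}$-hardness of approximation under randomized reductions.

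We give a deterministic reduction from Vertex Cover on bounded degree graphs whose analysis takes about a page and uses no conjecture. The standard construction has a point $e_u+e_v$ for every edge $uv$. We add a constant number of copies of every basis vector $e_v$. After this change, soundness follows from the triangle inequality and one completion of a square, and the $1$-median cost of a cluster never has to be estimated.
\end{abstract}

\section{Introduction}

The subject of this note is the following problem.

\begin{definition}[$k$-median]
The input is a finite set $\X\subset\R^d$ and an integer $k\ge1$. A solution is a set $C\subset\R^d$ of $k$ centers, and its cost is
$\Phi(C,\X)=\sum_{x\in\X}\min_{c\in C}\|x-c\|$, where $\|\cdot\|$ is the Euclidean norm. The goal is to minimize the cost. We write $\OPT(\X,k)$ for the minimum.
\end{definition}

This is the \emph{continuous} version of the problem. In the \emph{discrete} version the centers come from a given list, so a reduction can decide which centers are available. In the continuous version it has to account for every point of $\R^d$. For the $k$-means problem, where distances are squared, it helps that the best center of a cluster is its centroid. The $1$-median has no such formula. Awasthi \emph{et al.}~\cite{ACKS} proved that $k$-means is hard to approximate and asked about $k$-median. Bhattacharya, Goyal, and Jaiswal~\cite[Theorem~1]{BGJ} answered this question assuming the Unique Games Conjecture (UGC). We give a short proof of their main theorem, with that assumption removed.

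\begin{theorem}[Main Theorem]\label{thm:main}
For some constant $\veps>0$, approximating the Euclidean $k$-median problem within a factor of $1+\veps$ is $\mathsf{NP}$-hard under deterministic reductions. One may take $\veps=10^{-4}$.
\end{theorem}

The only outside result in the proof is the classical hardness of approximating Vertex Cover on bounded degree graphs.

\medskip\noindent
\underline{\it Dimensionality reduction}: Our instances have one coordinate per vertex of the graph. As in~\cite{BGJ}, the random projection of Makarychev \emph{et al.}~\cite{MMR} can be applied afterwards to reach dimension $O(\log k)$. This step makes the reduction randomized and is not needed for Theorem~\ref{thm:main}.

\subsection{Related Work}

The encoding of an edge $uv$ by the point $e_u+e_v$ is the one Awasthi \emph{et al.}~\cite{ACKS} used for $k$-means. Lee, Schmidt, and Wright~\cite{LSW} simplified that proof, and Cohen-Addad and Karthik~\cite{CK} improved the hardness factor.

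For $k$-median, Cohen-Addad, Karthik, and Lee~\cite{CKL} obtained hardness of approximation independently of~\cite{BGJ}. They prove $\mathsf{NP}$-hardness within $1.015$ under randomized reductions, a much better factor than ours. Their framework converts hardness of hypergraph coverage into hardness of clustering. In the continuous setting it requires instances with $\omega(k)$ hyperedges, which they produce by a densification step.

Karthik and Minzer~\cite{KM} recently proved running time lower bounds for approximating $k$-median by another route. They first analyze a $k$-means instance. They then give each point a long private coordinate, show that the centers gain little from these coordinates, and compare the two objectives by a Taylor expansion. Finally, a recent preprint~\cite{UG} announces a proof of the UGC. This would make the theorem of~\cite{BGJ} unconditional, but would not shorten its proof.

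In view of these works, our contribution is the proof rather than the inapproximability statement.

\subsection{Comparison with~\cite{BGJ} and Technical Contribution}\label{sec:comparison}

The instance in~\cite{BGJ} consists of the edge points of a triangle-free graph. Any subgraph can be a cluster, so the proof has to relate the $1$-median cost of an arbitrary subgraph to its vertex cover number. It does so through graph decompositions, a case analysis on matchings, and a separate argument for clusters with a single edge. The cover extracted from $k$ clusters can have size close to $2k$. This is why the proof needs Vertex Cover to be hard within a factor close to $2$, and hence the UGC.

We change the instance instead.

\begin{quote}
\textit{Construction of the $k$-median instance:}
Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, and degrees at most $\Delta$, where $\Delta\ge1$ is an integer. Put $w=8\Delta$, and let $(e_v)_{v\in V}$ be the standard basis of $\R^n$. The multiset $\X$ consists of $w$ copies of the \emph{vertex point} $e_v$ for each $v\in V$, and one \emph{edge point} $e_u+e_v$ for each $uv\in E$.
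\end{quote}

\noindent Sums over $\X$ count multiplicity. The repeated points are a convenience, and we make them distinct in Corollary~\ref{cor:main}.

The idea is as follows. Imagine that all points are served by a center at the origin, and ask how much one more center can save. A center at $e_v$ saves $w$ on the vertex points. A center far from all basis vectors saves less than $w$, even on the vertex and edge points together. A center close to $e_v$ might as well be at $e_v$, because the $w$ copies of $e_v$ outweigh the edges at $v$. So the continuous problem behaves like a discrete one, in which choosing a center means choosing a vertex. We need no triangle-freeness, densification, or detour through $k$-means, and any constant gap for Vertex Cover suffices.

Besides the edge points, several ingredients are borrowed. A fallback center for uncovered edges, the role played here by the origin, appears in a reduction of Cohen-Addad \emph{et al.}~\cite{CMRR} for discrete $k$-median. The accounting in Fact~\ref{fact:dual} is weak duality for the $k$-median linear program, as used by Jain and Vazirani~\cite{JV}. That basis vectors are expensive to cluster is also exploited in coreset lower bounds~\cite{CLSS}, and it is classical that a point carrying most of the weight is a $1$-median. What we add is the use of weighted basis vectors to pin down the centers, which is the content of Lemma~\ref{lem:saving}.

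\section{Useful Facts and Inequalities}

We write $z_+=\max\{z,0\}$. Suppose that each point $x\in\X$ has been given a real number $b(x)$, called its \emph{budget}. We define the \emph{saving} of a center $c$ as
\[
g(c)=\sum_{x\in\X}\bigl(b(x)-\|x-c\|\bigr)_+ .
\]

\begin{fact}\label{fact:dual}
Every set $C$ of centers satisfies $\Phi(C,\X)\ge\sum_{x\in\X}b(x)-\sum_{c\in C}g(c)$.
\end{fact}
\begin{proof}
For each $x$, we have $b(x)-\min_{c\in C}\|x-c\|\le\sum_{c\in C}(b(x)-\|x-c\|)_+$. Sum over $x\in\X$.
\end{proof}

The next lemma limits how much better than the origin a center can be for a point.

\begin{lemma}\label{lem:square}
Let $c=\rho a$, where $\rho\in\R$ and $a$ is a unit vector. For every $x\ne0$,
\[
\|x\|-\|x-c\|\le\frac{\langle x,a\rangle^2}{\|x\|+\|x-c\|}.
\]
\end{lemma}
\begin{proof}
We have $\|x\|^2-\|x-c\|^2=2\rho\langle x,a\rangle-\rho^2\le\langle x,a\rangle^2$. Divide by $\|x\|+\|x-c\|$.
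\end{proof}

\section{Inapproximability of Euclidean $k$-Median}

Let $\tau(G)$ denote the minimum size of a vertex cover of $G$. We start from a standard consequence of the PCP theorem.

\begin{theorem}[\cite{PY,ALMSS}]\label{thm:vc}
There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)$ for which the following task is $\mathsf{NP}$-hard. Given an $n$-vertex graph $G$ with degrees at most $\Delta$ and a positive integer $t\le n$, distinguish $\tau(G)\le t$ (``Yes'' instances) from $\tau(G)\ge t+\gamma n$ (``No'' instances).
\end{theorem}

By a result of Chleb\'ik and Chleb\'ikov\'a~\cite{CC}, stated in gap form in~\cite[Theorem~2]{LSW}, one may take $\Delta=4$ and $\gamma=1/100$. These values matter only for the numerical value of $\veps$. Our reduction has the following guarantee.

\begin{theorem}\label{thm:reduction}
The multiset $\X$ constructed from $G$ in Section~\ref{sec:comparison} has these properties:
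\begin{enumerate}
\item If $\tau(G)\le t\le n$, then $\OPT(\X,t+1)\le w(n-t)+m$.
\item For every $k\ge1$, we have $\OPT(\X,k)\ge w(n-k)+m+(\sqrt2-1)(\tau(G)-k)$.
\end{enumerate}
\end{theorem}

Before proving it, we deduce Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:main}
It is $\mathsf{NP}$-hard to approximate Euclidean $k$-median within $1+\veps$, where $\veps=\gamma/(25\Delta)$.
\end{corollary}
\begin{proof}
Given $(G,t)$ as in Theorem~\ref{thm:vc}, construct $\X$ and put $k=t+1$. To obtain a set of distinct points, replace the copies of each $e_v$ by $(1+\frac{j}{w^2n})e_v$ for $j=1,\dots,w$. This moves $wn$ points by at most $1/(wn)$ each, so it changes the cost of every solution by at most $1$.

Let $B=w(n-t)+m$, and note that $B\le9\Delta n$. On a ``Yes'' instance, Property~1 shows that a $(1+\veps)$-approximate solution costs at most
\[
(1+\veps)(B+1)\le B+0.36\,\gamma n+2 .
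\]
On a ``No'' instance, Property~2 shows that every solution costs at least
\[
B-w+(\sqrt2-1)(\gamma n-1)-1\ge B+0.4\,\gamma n-w-2 .
\]
Once $n$ exceeds a constant, the second bound exceeds the first by more than $1$. Evaluating the cost of the approximate solution to within $1/2$ then distinguishes the two cases. Smaller graphs are solved by brute force.
\end{proof}

\subsection{Completeness}

Take a vertex cover $S$ of size exactly $t$. Open a center at $e_v$ for each $v\in S$, and one more at the origin. The vertex points of $S$ cost nothing. The other $w(n-t)$ vertex points are at distance $1$ from the origin. Each of the $m$ edge points is at distance $1$ from the center of an endpoint in $S$. This proves Property~1.

\subsection{Soundness}

Let $C\subset\R^n$ be any set of $k$ centers. Call a center $c$ \emph{near} the vertex $v$ if $\|c-e_v\|\le1/4$. Let $S$ be the set of vertices that have a center of $C$ near them, and let $U$ be the set of edges with no endpoint in $S$. Distinct basis vectors are $\sqrt2$ apart, so each center is near at most one vertex, and $|S|\le k$. Adding to $S$ one endpoint of each edge of $U$ gives a vertex cover. Hence $|U|\ge\tau(G)-k$.

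Choose the budgets
\[
b(x)=\begin{cases}
\sqrt2 & \text{if $x$ is the point of an edge in $U$,}\\
1 & \text{for all other $x\in\X$.}
\end{cases}
\]
Note that $b(x)\le\|x\|$ for all $x\in\X$. We prove the following lemma in the next section.

\begin{lemma}\label{lem:saving}
With these budgets, $g(c)\le w$ for every $c\in C$.
\end{lemma}

The budgets sum to $wn+m+(\sqrt2-1)|U|$. Therefore Fact~\ref{fact:dual} and Lemma~\ref{lem:saving} give
\[
\Phi(C,\X)\ \ge\ wn+m+(\sqrt2-1)|U|-wk\ \ge\ w(n-k)+m+(\sqrt2-1)(\tau(G)-k).
\]
This proves Property~2.

\section{Saving of a Single Center}

\begin{proof}[Proof of Lemma~\ref{lem:saving}]
Fix $c\in C$.

\medskip\noindent
\underline{Case I}: \emph{$c$ is near a vertex $v$.}
Then $v\in S$. Put $r=\|c-e_v\|\le1/4$. Each of the $w$ copies of $e_v$ contributes $1-r$ to $g(c)$. For the other points we use $\|x-c\|\ge\|x-e_v\|-r$.
\begin{itemize}
\item The point of an edge containing $v$ has budget $1$ and is at distance $1$ from $e_v$. It contributes at most $r$, and there are at most $\Delta$ such points.
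\item Every other edge point is at distance $\sqrt3$ from $e_v$. It contributes nothing, since $\sqrt3-1/4>\sqrt2$.
\item Every other vertex point is at distance $\sqrt2$ from $e_v$. It contributes nothing, since $\sqrt2-1/4>1$.
\end{itemize}
Thus $g(c)\le w(1-r)+\Delta r\le w$.

\medskip\noindent
\underline{Case II}: \emph{$c$ is near no vertex.}
Write $c=\rho a$ with $\sum_v a_v^2=1$. Since $b(x)\le\|x\|$, Lemma~\ref{lem:square} bounds the contribution of $x$ by $\langle x,a\rangle^2/(\|x\|+\|x-c\|)$. The denominator is at least $1+1/4$ for a vertex point and at least $\sqrt2$ for an edge point. Hence
\[
g(c)\ \le\ w\sum_{v\in V}\frac{a_v^2}{5/4}+\sum_{uv\in E}\frac{(a_u+a_v)^2}{\sqrt2}
\ \le\ \frac{4w}{5}+\sqrt2\sum_{uv\in E}(a_u^2+a_v^2)
\ \le\ \frac{4w}{5}+\sqrt2\,\Delta .
\]
This is less than $w$, because $w/5=1.6\,\Delta$.
\end{proof}

\noindent This completes the proofs of Theorems~\ref{thm:reduction} and~\ref{thm:main}.

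\section{Conclusion}

Adding $8\Delta$ copies of each basis vector to the usual edge points reduces the inapproximability of Euclidean $k$-median to an elementary bound on a single center. The price is quantitative. The added points account for most of the cost, so our factor is well below the $1.015$ of~\cite{CKL}. They also make extra centers valuable, so the argument does not recover the thresholds in the separate bi-criteria theorems of~\cite{BGJ}. It would be interesting to find a cheaper way of pinning down the centers that gives these constants with an equally short proof.

\end{document}
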